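# THE WAITING TIME FOR SWITCHING FROM THE MODIFIED NEWTON METHOD TO NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an operator on a real Banach space have a Lipschitz derivative and satisfy the center Kantorovich condition $h\le 1/2$. Let $\kappa$ be the ratio of its Lipschitz and center-Lipschitz constants. We ask how many modified Newton steps are needed, in the worst case, before Newton's method converges. For fixed $h$ and $\kappa\to\infty$, this number is bounded if $h<5/18$, and it equals $\log\kappa/\log(1/q)+O(1)$, with $q=1-\sqrt{1-2h}$, if $5/18<h<1/2$. At the two critical values the answer depends on the norm. For $h=5/18$ it is $\frac13\log_3\kappa+O(1)$ in Hilbert spaces of dimension at least two, and $\frac12\log_3\kappa+O(1)$ in spaces containing the maximum-norm plane isometrically. For $h=1/2$, each such operator on a strictly convex space permits the switch eventually. On every normed plane that is not strictly convex, there is one for which Newton's method diverges from every modified Newton iterate.

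*2020 Mathematics Subject Classification.* 65J15, 65H10, 47J25, 46B20.

*Key words and phrases.* Newton's method, modified Newton method, center-Lipschitz condition, semilocal convergence, switching time, strict convexity.

## 1. Introduction

Let $X\ne\{0\}$ and $Y$ be real Banach spaces. We consider the equation

$$F(x)=0, \tag{1}$$

where $F:D\subset X\to Y$ is Fréchet differentiable and $F'(x_0)$ is invertible at a given point $x_0$. A solution $x^*$ may be sought by Newton's method

$$y_{k+1}=y_k-F'(y_k)^{-1}F(y_k)\quad(k\ge0), \tag{2}$$

or by the modified Newton method

$$x_{n+1}=x_n-F'(x_0)^{-1}F(x_n)\quad(n\ge0). \tag{3}$$

Let $\eta>0$ and $0<M_0\le K$. We take $D$ to be the closed ball $\bar U(x_0,1/M_0)$ and assume, for $x,y\in D$, that

$$\begin{aligned}\|F'(x_0)^{-1}F(x_0)\|&\le\eta,\\ \|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|&\le M_0\|x-x_0\|,\\ \|F'(x_0)^{-1}[F'(x)-F'(y)]\|&\le K\|x-y\|.\end{aligned} \tag{4}$$

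Put

$$h=M_0\eta,\qquad \kappa=K/M_0,\qquad q=1-\sqrt{1-2h}\quad(h\le1/2). \tag{5}$$

Kantorovich's theorem [8] covers method (2) with $y_0=x_0$ when $\kappa h\le1/2$, whereas method (3) needs only $h\le1/2$. Argyros [1], [2] therefore proposed taking $N$ steps of (3) and then running (2) from $y_0=x_N$. In the present setting, with the ratio $q$ used in his example, formula (60) of [2] reads

$$N=\left\lfloor\frac{\log\big(2\kappa h/(1-2h)\big)}{\log(1/q)}\right\rfloor+1. \tag{6}$$

It requires $h<1/2$, and he notes that it tends to overestimate. Combinations of the same kind are studied for other methods in [5], [6]. Weaker conditions for the convergence of (2) from $x_0$ itself can be found in [3], [4], [7]. These works give sufficient conditions. We know of no earlier lower bound for the switching time, and of no treatment of the switch at $h=1/2$.

We ask how long one must wait until Newton's method actually converges, whether or not a test can certify it. For fixed $h<1/2$ and $\kappa\to\infty$, Theorem 2.4 gives the worst case up to a bounded term.

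| $h$ | space | number of steps of (3) |
|---|---|---|
| $h<5/18$ | any | $O(1)$ |
| $h=5/18$ | Hilbert, dimension $\ge2$ | $\frac13\log_3\kappa+O(1)$ |
| $h=5/18$ | contains $\ell_\infty^2$ isometrically | $\frac12\log_3\kappa+O(1)$ |
| $5/18<h<1/2$ | any | $\log\kappa/\log(1/q)+O(1)$ |

The lower bounds hold even if the switching time is chosen with full knowledge of $F$. Theorem 2.2 gives estimates that are uniform as $h\to1/2$. At $h=1/2$, Theorem 2.5 shows that the switch always succeeds eventually in strictly convex spaces, and that this property characterizes strict convexity among normed planes. We finish with the numerical example of [2].

## 2. Semilocal Convergence Analysis

Replacing $F$ by $x\mapsto M_0F'(x_0)^{-1}F(x_0+x/M_0)$, we may assume that $Y=X$, $x_0=0$, $D=\bar U(0,1)$ and $F=I-T$, where

$$\|T(0)\|\le h,\qquad \|T'(x)\|\le\|x\|,\qquad \|T'(x)-T'(y)\|\le\kappa\|x-y\|\quad(x,y\in D). \tag{7}$$

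For $0<h\le1/2$ and $\kappa\ge1$, let $\mathcal F_X(h,\kappa)$ be the class of these operators. Method (3) becomes $x_{n+1}=T(x_n)$. If $\|y\|<1$, then $\|F'(y)^{-1}\|\le1/(1-\|y\|)$, and the Newton successor $y^+$ of $y$ is the unique solution of

$$y^+=T(y)+T'(y)(y^+-y). \tag{8}$$

We write $\delta=1-q$ and

$$g(r)=h-r+\frac{r^2}2,\qquad r_0=0,\qquad r_{n+1}=r_n+g(r_n)=h+\frac{r_n^2}2. \tag{9}$$

The sequence $r_n$ increases to $q$. We first recall two known results, from [8] and from [2, Theorem 2.2 and Remark 2.3(e)] respectively.

**Theorem 2.1.** *Let $F\in\mathcal F_X(h,\kappa)$.*

(a) *Suppose that $F'(y_0)$ is invertible, $\|F'(y_0)^{-1}F(y_0)\|\le\eta'$, and $F'(y_0)^{-1}F'$ is $K'$-Lipschitz on $D$. If $2K'\eta'\le1$ and $\bar U(y_0,2\eta')\subset D$, then (2) is well defined, stays in that ball and converges to a zero of $F$.*

(b) *Method (3) converges to a zero $x^*$ with $\|x^*\|\le q$, and*

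$$\|x_n\|\le r_n,\qquad \|F(x_n)\|\le g(r_n),\qquad \|x_n-x^*\|\le q-r_n\le q^{n+1}. \tag{10}$$

*If $h<1/2$, then $x^*$ is the only zero in $D$.*

Part (b) follows by induction from $\|T(x)-T(y)\|\le\frac12(\|x\|+\|y\|)\|x-y\|$, which also gives the uniqueness.

Call an index $n$ *good* for $F$ if method (2) with $y_0=x_n$ is well defined in $D$ and converges to $x^*$. Let $\underline N(F)$ be the least good index. Let $\overline N(F)$ be the least $N$ such that every $n\ge N$ is good. The value $\infty$ is allowed for both. Their suprema over $\mathcal F_X(h,\kappa)$ are denoted by

$$\underline N_X(h,\kappa)\le\overline N_X(h,\kappa).$$

Both are nondecreasing in $\kappa$.

Our counterexamples are built on a line or a plane $Z$, and their Newton orbits stay in the open unit ball. If $P$ is a norm-one projection of $X$ onto $Z$, then $T\circ P$ satisfies (7) on $X$. By (8), it has the same modified Newton iterates and the same Newton orbits from these iterates. Such a projection exists when $Z$ is a line, a plane in a Hilbert space, or an isometric copy of $\ell_\infty^2$. In the last case, apply the Hahn–Banach theorem to both coordinates. Recall also that $\ell_\infty^2$ and $\ell_1^2$ are isometric.

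Our first result shows that, once $r_n\ge1/2$, the a priori Kantorovich test at $x_n$ is sharp within a factor of nine. Set

$$\theta_n=\frac{2g(r_n)}{(1-r_n)^2}=1-\frac{1-2h}{(1-r_n)^2}\in(0,1]. \tag{11}$$

**Theorem 2.2.** *The following hold in every space $X$.*

(a) *If $h<1/2$ and $\kappa\theta_n\le1$, then $n$ is good for every $F\in\mathcal F_X(h,\kappa)$.*

(b) *If $r_n\ge1/2$ and $\kappa\theta_n\ge9$, then for some $F\in\mathcal F_X(h,\kappa)$ the Newton orbit of $x_n$ is a cycle of length two. In particular, $\overline N_X(1/2,\kappa)=\infty$ for $\kappa\ge9$.*

(c) *If $h<1/2$, the upper bound in*

$$\frac{\log(\kappa/72)}{\log(1/q)}-1<\overline N_X(h,\kappa)<\frac{\log(4\kappa)}{\log(1/q)} \tag{12}$$

*holds. The lower bound holds if, in addition, $h\ge2/5$ and $\kappa\ge800$.*

*Proof.* (a) By (10), we can take $K'=\kappa/(1-r_n)$ and $\eta'=g(r_n)/(1-r_n)$ in Theorem 2.1(a). Indeed, $2K'\eta'=\kappa\theta_n\le1$ and $2\eta'\le1-r_n$.

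(b) We work on $\mathbb R$. Put $r=r_n$, $s=g(r)/(1-r)=\theta_n(1-r)/2$ and $m=r+s/2$. Let $\psi$ be the symmetric tent function supported on $[r,r+s]$ with height $2(1-m)$. Its height is at most $1\le2r$, and its slope is at most $8/\theta_n$. Hence

$$T(x)=h+\int_0^x(t-\psi(t))\,dt$$

satisfies (7), with Lipschitz constant at most $1+8/\theta_n\le\kappa$.

On $[0,r]$ we have $F=-g$, so $x_n=r$ and its Newton successor is $r+s$. Since $g(r+s)=s^2/2$,

$$F(r+s)=s(1-m)-\frac{s^2}2=s(1-r-s)=sF'(r+s).$$

The next Newton step therefore returns to $r$. For $h=1/2$, we have $\theta_n=1$ and $r_n\ge1/2$ for all $n\ge1$.

(c) Put $\rho_n=(q-r_n)/(2-q-r_n)\in(0,1)$. Then $\theta_n=4\rho_n/(1+\rho_n)^2$ and $q/2\le\rho_0\le q$. Since $q$ and $2-q$ are the zeros of $g$,

$$\frac{\rho_{n+1}}{\rho_n}=\frac{q+r_n}{2-q+r_n}=q(1-b_n),\qquad 0\le b_n=\frac{\delta(q-r_n)}{q(2-q+r_n)}\le\frac{\delta q^n}{1+\delta}.$$

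Thus $b_n\le1/2$ and $\sum b_n\le1$. As $1-b\ge4^{-b}$ on $[0,1/2]$, we have $\prod(1-b_n)\ge1/4$. Consequently

$$q^{n+1}/8\le\theta_n\le4q^{n+1}.$$

The upper bound in (12) now follows from (a).

For the lower bound, take $n=\lfloor\log(\kappa/72)/\log(1/q)\rfloor-1$, so that $\kappa\theta_n\ge9$. The additional assumptions give $\kappa q^4\ge72$ and $r_3>1/2$. Hence $n\ge3$, and (b) applies. □

To spoil all the indices up to $n$ with a single operator, we need an interpolation lemma. It uses one of the following spaces $Z$ and maps $\zeta:Z\to Z$:

$$\begin{aligned}Z&=\mathbb R, &\zeta(a)&=a^2/2;\\ Z&=\ell_1^2, &\zeta(a,b)&=(a^2/2,\ ab+b|b|/2);\\ Z&=\ell_2^2, &\zeta(a,b)&=((a^2-b^2)/2,\ ab).\end{aligned}$$

In each case $\zeta'$ is Lipschitz and $\|\zeta'(x)\|\le\|x\|$. In the second case this follows by taking column sums. In the third, $\zeta$ is the complex map $x\mapsto x^2/2$.

**Lemma 2.3.** *Let $p_0=0,p_1,\dots,p_m$ lie in the open unit ball of $Z$, where $m\ge1$, and put $p_{m+1}=p_{m-1}$. Let $w_0,\dots,w_m\in Z$ and $0<\sigma\le1$ satisfy $\|w_0\|\le h$ and*

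$$\|w_i-w_j\|+\sigma\le\|\zeta(p_i)-\zeta(p_j)\|\qquad(0\le i<j\le m), \tag{13}$$

$$\|p_{i+1}-w_i\|\le\|\zeta'(p_i)(p_{i+1}-p_i)\|\qquad(0\le i\le m). \tag{14}$$

*If $n\le m$ and $w_i=p_{i+1}$ for all $i<n$, then $\underline N_Z(h,C/\sigma)>n$, where $C$ is an absolute constant.*

*Proof.* By (14) and the Hahn–Banach theorem, there are linear maps $B_i$ with $\|B_i\|\le1$ and

$$B_i\zeta'(p_i)(p_{i+1}-p_i)=p_{i+1}-w_i.$$

On the closed ball of radius $\sigma/4$ about $\zeta(p_i)$, define $S(\xi)=w_i+B_i(\xi-\zeta(p_i))$. These balls are disjoint. For $\xi,\xi'$ in the balls with indices $i\ne j$, (13) gives

$$\|S(\xi)-S(\xi')\|\le\|w_i-w_j\|+\frac\sigma2\le\|\zeta(p_i)-\zeta(p_j)\|-\frac\sigma2\le\|\xi-\xi'\|.$$

So $S$ is nonexpansive on their union.

A nonexpansive map from a subset of $Z$ into $Z$ has a nonexpansive extension to $Z$. This is Kirszbraun's theorem [9] for $\ell_2^2$, and McShane's theorem [10], applied coordinatewise, for $\mathbb R$ and $\ell_1^2\cong\ell_\infty^2$. Extend $S$ in this way and convolve it with an even mollifier of radius $\sigma/8$. The resulting map, still called $S$, is unchanged near each $\zeta(p_i)$ and satisfies $\|S'\|\le1$ and $\|S''\|\le C/\sigma$.

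Then $T=S\circ\zeta$ satisfies (7) with $\kappa=C/\sigma$, after enlarging $C$. We have $T(p_i)=w_i$, so $x_i=p_i$ for $i\le n$. By (8), the Newton successor of $p_i$ is $p_{i+1}$ for every $i\le m$. The Newton orbit of each of $x_0,\dots,x_n$ therefore ends in the cycle $\{p_{m-1},p_m\}$. □

We can now determine the waiting time for $h<1/2$. Note that $q=1/3$ exactly when $h=5/18$.

**Theorem 2.4.** *Fix $0<h<1/2$, and let $N$ be either $\underline N_X(h,\kappa)$ or $\overline N_X(h,\kappa)$. The terms $O(1)$ below refer to $\kappa\to\infty$ and are bounded in terms of $h$ alone.*

(a) *If $h<5/18$, then $N\le\min\{n\ge0:3q^{n+1}<1-3q\}$ for all $\kappa$.*

(b) *If $h=5/18$, then $N\le\frac12\log_3\kappa+O(1)$. Equality holds if $X$ contains an isometric copy of $\ell_\infty^2$. If $X$ is a Hilbert space of dimension at least two, then $N=\frac13\log_3\kappa+O(1)$.*

(c) *If $5/18<h<1/2$, then $N=\log\kappa/\log(1/q)+O(1)$.*

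*Proof.* We prove the upper bounds for $\overline N_X$ and the lower bounds for $\underline N_X$.

*Step 1. One Newton step.* Let $e=y-x^*$, $e^+=y^+-x^*$ and $t=\|e\|>0$. Suppose that $\|y\|\le\beta<1$ and $\|x^*+se\|\le\gamma(s)$ for $0\le s\le1$. Put $\bar\gamma=\int_0^1\gamma(s)\,ds$. By (8),

$$e^+=T'(y)(e^+-e)+\int_0^1T'(x^*+se)e\,ds.$$

This gives the two estimates

$$\|e^+\|\le\beta\|e^+-e\|+\bar\gamma t, \tag{15}$$

$$(1-\beta)\|e^+\|\le t\int_0^1\min\{\beta+\gamma(s),\ \kappa(1-s)t\}\,ds. \tag{16}$$

Suppose also that $\beta\ge1/4$ and $\gamma(s)\ge1/4$. Where $1-s\le1/(4\kappa t)$, the second entry of the minimum is smaller than the first by at least $1/4$. Hence

$$(1-\beta)\|e^+\|\le(\beta+\bar\gamma-\lambda(t))\,t,\qquad \lambda(t)=\min\Big\{\frac14,\frac1{16\kappa t}\Big\}. \tag{17}$$

The function $\lambda$ is nonincreasing.

*Step 2. Upper bounds in a general space.* Take $\beta=\gamma(s)=q+t$. By (16),

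$$\|e^+\|\le\frac{2(q+t)}{1-q-t}\,t.$$

The factor increases with $t$ and is less than one when $3t<1-3q$. Together with (10), this proves (a).

Let $q=1/3$ and $t\le t_0=1/(13\sqrt\kappa)$. Then $\lambda(t_0)>3t_0$, and (17) gives

$$\|e^+\|\le\Big(1-\frac{\lambda(t)-3t}{2/3-t}\Big)t\le\big(1-\lambda(t_0)+3t_0\big)t.$$

So every $n$ with $3^{-n-1}\le t_0$ is good. This is the first bound in (b). The upper bound in (c) is contained in (12).

*Step 3. The upper bound in a Hilbert space.* Here a single step may enlarge the error by a factor $1+O(t)$. A step that nearly preserves the size of the error must nearly reverse its direction, and this makes the first-order terms cancel.

Let $q=1/3$ and $t\le1/12$. All constants in this step are absolute. Put $j(e)=3\langle x^*,e\rangle$, so that $|j(e)|\le\|e\|$. Since $\|x\|\le\frac16+\frac32\|x\|^2$, we may take

$$\gamma(s)=\frac13+sj(e)+\frac32t^2\in\Big[\frac14,\frac12\Big),\qquad\beta=\gamma(1).$$

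Define

$$\tau=\frac{\|e^+\|}t,\qquad\bar\tau=\frac{\beta+\bar\gamma}{1-\beta}=1+\frac{15}4j(e)+O(t^2),\qquad\Delta=\bar\tau-\tau.$$

We have $\bar\tau<2$, and (17) gives $\Delta\ge\lambda(t)$. Thus $\tau\le2$, $0<\Delta\le2$ and $|1-\tau|\le\Delta+Ct$.

Let $\omega\ge0$ be given by $\omega^2=\|e+e^+\|^2/t^2-(1-\tau)^2$. By the parallelogram law,

$$\|e^+-e\|/t=\sqrt{(1+\tau)^2-\omega^2}\le1+\tau-\omega^2/6.$$

Substituting this in (15) yields $\Delta\ge\omega^2/24$. Therefore

$$\|e+e^+\|\le t(\omega+|1-\tau|)\le Ct(\sqrt\Delta+t). \tag{18}$$

Consider $V(e)=\|e\|\big(1+\frac{15}8j(e)\big)$. It lies between $\|e\|/2$ and $2\|e\|$ when $\|e\|\le1/6$. Using (18), we obtain

$$\begin{aligned}\frac{V(e^+)}{V(e)}&=\tau+\frac{15}8\big(j(e^+)-j(e)\big)+O(t|1-\tau|+t^2)\\&=1-\Delta+\frac{15}8j(e+e^+)+O(t\Delta+t^2)\\&\le1-\Delta+Ct\sqrt\Delta+Ct^2\ \le\ 1-\frac{\lambda(t)}2+C_1t^2.\end{aligned}$$

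Let $t_0=c\kappa^{-1/3}$, with an absolute constant $c\le1/12$ so small that $C_1t_0^2\le\lambda(t_0)/4$. For $t\le t_0$, we then have $V(e^+)\le(1-\lambda(t_0)/4)V(e)$. If the initial error is at most $t_0/4$, induction shows that all errors are at most $t_0$ and tend to zero. By (10), $\overline N_X\le\frac13\log_3\kappa+O(1)$.

*Step 4. The lower bound in (c).* Take $Z=\mathbb R$, a large integer $n$, and $\sigma=cq^n$, where $c\in(0,1]$ will depend only on $h$. Define

$$a_0=0,\qquad a_{k+1}=h+\frac{a_k^2}2-k\sigma\quad(0\le k\le n).$$

For large $n$, induction gives $h/2\le a_k\le r_k$ and $r_k-a_k\le nq^n/\delta$ for $1\le k\le n+1$. The differences $d_k=a_{k+1}-a_k$ satisfy

$$d_0=h,\qquad d_k=\mu_kd_{k-1}-\sigma,\qquad \mu_k=\frac{a_k+a_{k-1}}2\in\Big[\frac h4,q\Big].$$

Since $q-\mu_k\le q^k+nq^n/\delta$, the sum $\sum_{k\le n}(q-\mu_k)$ is bounded independently of $n$ and $c$. Hence $\mu_1\cdots\mu_k\ge c_1q^k$ for $k\le n$, with $c_1=c_1(h)\in(0,1]$. If $c\le hc_1\delta/2$, then

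$$d_k\ge hc_1q^k-\frac\sigma\delta\ge\frac{hc_1}2q^n\qquad(0\le k\le n). \tag{19}$$

Put $a=a_n$ and $s=d_n/(1-a)$. As $n\to\infty$, we have $a\to q$ and $s\to0$. We apply Lemma 2.3 with $m=n+1$ and

$$p_k=a_k,\quad w_k=a_{k+1}\quad(k\le n),\qquad p_{n+1}=a+s,\quad w_{n+1}=a+as.$$

The left side of (14) is zero for $i<n$ and equals $as$ for $i=n,n+1$. So (14) holds.

The numbers $\zeta(p_k)$ increase, so it suffices to check (13) for consecutive indices. For $1\le k\le n$,

$$\zeta(p_k)-\zeta(p_{k-1})=\mu_kd_{k-1}=|w_k-w_{k-1}|+\sigma.$$

For the last pair,

$$\zeta(p_{n+1})-\zeta(p_n)-|w_{n+1}-w_n|\ge s(a-|2a-1|)=s\min\{3a-1,\,1-a\}.$$

Because $1/3<q<1$, (19) shows that this is at least $\sigma$ when $c$ is small and $n$ is large. Thus $\underline N_{\mathbb R}(h,C(h)q^{-n})>n$ for all large $n$, which proves (c).

*Step 5. The lower bounds in (b).* Let $h=5/18$ and $Z=\ell_\nu^2$ with $\nu\in\{1,2\}$. Let $n$ be large and $0<\alpha\le3^{-n}$. Put

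$$R(a,b)=(a,-b),\qquad G(x)=(h,0)+(1-\alpha)R\zeta(x).$$

The iterates of $G$ from $0$ are $(a_k,0)$, where $a_{k+1}=h+(1-\alpha)a_k^2/2$. The numbers $a_k$ increase to a limit $a\le1/3$. From

$$\frac13-a=\frac12\Big(\frac19-a^2\Big)+\frac{\alpha a^2}2\le\frac13\Big(\frac13-a\Big)+\frac\alpha{18}$$

we get $1/3-a\le\alpha/12$. Moreover,

$$a-a_{k+1}=\mu_k(a-a_k),\qquad\mu_k=(1-\alpha)\frac{a+a_k}2\in\Big[\frac19,\frac13\Big],\qquad\frac13-\mu_k\le\alpha+3^{-k}.$$

It follows that $t=(a-a_n)/18$ satisfies $c_03^{-n}\le t\le3^{-n}$, with an absolute constant $c_0\in(0,1)$. We now fix $\alpha=(c_03^{-n})^\nu$, so that $\alpha\le t^\nu$.

Take $m=n+3$, $p_k=(a_k,0)$ for $k\le n$, and $p_{n+i}=(a,0)+tv_i$ for $0\le i\le3$, where

$$v_0=(-18,0),\quad v_1=(-6,3),\quad v_2=(0,-1),\quad v_3=(0,1).$$

Set $w_k=G(p_k)$ for all $k\le m$. As $n\to\infty$, we have $\zeta'=I/3+o(1)$ uniformly within distance $18t$ of $(a,0)$.

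We check (14), which is trivial for $i<n$. For the next two indices, divide by $t$ and let $n\to\infty$. It suffices that

$$\|v_{i+1}-Rv_i/3\|<\|v_{i+1}-v_i\|/3\qquad(i=0,1).$$

These inequalities read $3<\|(12,3)\|/3$ and $2<\|(6,-4)\|/3$, and both hold in either norm.

The last two indices are symmetric under $R$, so consider the step from $(a,t)$ to $(a,-t)$. Put $b=1-(1-\alpha)a$. Then $0<b\le2a+\alpha\le2a+t^\nu$.

- If $\nu=1$, the left side of (14) is at most $tb$, and the right side is $2t(a+t)$.
- If $\nu=2$, the square of the left side is at most $t^2(b^2+t^2/4)$, and the square of the right side is $4t^2(a^2+t^2)$.

In both cases (14) follows.

Finally, the points $\zeta(p_i)$ are at mutual distances at least $t/2$. Indeed, for $k<n$, the first coordinate increases from $\zeta(p_k)$ to $\zeta(p_{k+1})$ by at least $\frac h2\cdot\frac23\cdot18t>t$. The last four points are $\zeta(a,0)+tv_i/3+o(t)$, and among them $\zeta(p_n)$ has the smallest first coordinate. Since

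$$\|w_i-w_j\|=(1-\alpha)\|\zeta(p_i)-\zeta(p_j)\|,$$

(13) holds with $\sigma=\alpha t/2$. Lemma 2.3 gives $\underline N_Z(5/18,\,C3^{(\nu+1)n})>n$ for all large $n$. The choices $\nu=1$ and $\nu=2$ give the two lower bounds in (b). □

It remains to treat $h=1/2$. By Theorem 2.2(b), no switching time works for the whole class when $\kappa\ge9$. Whether each individual operator has one depends on the norm.

**Theorem 2.5.** *Let $h=1/2$.*

(a) *If $X$ is strictly convex, then $\overline N(F)<\infty$ for every $\kappa$ and every $F\in\mathcal F_X(1/2,\kappa)$.*

(b) *Suppose that $X$ has a norm-one projection onto a two-dimensional subspace that is not strictly convex. Then there are $\kappa<\infty$ and $F\in\mathcal F_X(1/2,\kappa)$ with no good index. For every $n\ge0$, the Newton orbit of $x_n$ is well defined, stays in the open unit ball, and has exactly two cluster points, neither of which is a zero of $F$.*

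*In particular, a normed plane $X$ is strictly convex if and only if every operator in $\bigcup_\kappa\mathcal F_X(1/2,\kappa)$ has a good index.*

*Proof.* (a) If $\|x^*\|<1$, then (16) gives

$$\|e^+\|\le\frac{\kappa t^2}{2(1-\|x^*\|-t)}$$

for small $t$. Hence all large indices are good.

Suppose that $u=x^*$ has norm one. Choose $\ell\in X^*$ with $\|\ell\|=\ell(u)=1$. Then

$$1=\ell(T(u))=\ell(T(0))+\int_0^1\ell(T'(su)u)\,ds\le\frac12+\int_0^1s\,ds=1.$$

By continuity, $\ell(T(0))=1/2$ and $\ell(T'(su)u)=s$ for all $s\in[0,1]$. By strict convexity, $u$ is the only point of $D$ at which $\ell=1$. Therefore $T(0)=u/2$ and $T'(su)u=su$, and so

$$F(su)=-\tfrac12(1-s)^2u,\qquad F'(su)u=(1-s)u.$$

It follows that $x_n=r_nu$, and that the Newton successor of $su$ is $\frac{1+s}2u$ for $0\le s<1$. Every index is good.

(b) We may assume that $X$ is the plane in question. Choose a basis $u,v$ with $\|u+sv\|=1$ for $|s|\le100$. By convexity, $\|u+sv\|\ge1$ for all $s$. Hence the functional $\ell(\xi u+zv)=\xi$ has norm one. We use the coordinates $(\epsilon,z)$, where $\epsilon=1-\xi$.

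The operator will have the form $F=-\frac12\epsilon^2u+\Phi(\epsilon,z)v$ near all the relevant points. There the Newton step is

$$(\epsilon,z)\longmapsto\Big(\frac\epsilon2,\ z-\frac{\Phi-\epsilon\Phi_\epsilon/2}{\Phi_z}\Big). \tag{20}$$

We shall lift the orbit of $x_n$ to a small height $z_n$, keep it there until $\epsilon=z_n$, and then make it alternate between the heights $\pm z_n$.

*Step 1. A first approximation to $\Phi$.* Put $\epsilon_n=1-r_n$. Then $\epsilon_1=1/2$ and $\epsilon_n-\epsilon_{n+1}=\epsilon_n^2/2$. For $n\ge1$, choose integers $k_n$ so large that $z_n=2^{-k_n}\epsilon_n$ satisfies

$$z_n\le\epsilon_n^2/1000,\qquad z_{n+1}\le z_n/4.$$

Let $\Lambda=5/4$. Let $\psi_n$ be the symmetric tent function on $[z_n/2,z_n]$ with integral $\frac32\Lambda(z_n^2-z_{n+1}^2)$. Its height is at most $6\Lambda z_n$, and its slope is at most $24\Lambda$. Define an odd function $f$ by $f'(z)=\Lambda|z|+\sum_n\psi_n(|z|)$. Then $f'$ is Lipschitz, and

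$$\Lambda|z|\le f'(z)\le13\Lambda|z|,\qquad f(z_n)=2\Lambda z_n^2,\qquad f'(z_n)=\Lambda z_n.$$

With $s_+=\max\{s,0\}$, put

$$\Phi_0(\epsilon,z)=f(z)+\Lambda\int_0^z(\epsilon-|s|)_+\,ds.$$

Its partial derivatives

$$\partial_z\Phi_0=f'(z)+\Lambda(\epsilon-|z|)_+,\qquad\partial_\epsilon\Phi_0=\Lambda\operatorname{sgn}(z)\min\{|z|,\epsilon_+\}$$

are Lipschitz.

*Step 2. Local corrections.* For $n\ge1$, let

$$P_{n,0}=(\epsilon_n,0),\qquad P_{n,k}=(2^{-k}\epsilon_n,z_n)\quad(1\le k<k_n).$$

Let $Q_{n,k}$ be the closed square with center $P_{n,k}$ and half-side $z_n/4$. On $Q_{n,k}$ we have

$$|z|\le\tfrac54z_n<\tfrac74z_n\le\epsilon<\tfrac35. \tag{21}$$

The squares are pairwise disjoint, for the following reasons.

- Those with the same $n$ have centers at least $2z_n$ apart in $\epsilon$.
- Those with $k\ge1$ and different $n$ have disjoint ranges of $z$.
- The square $Q_{n,0}$ is separated in $z$ from $Q_{m,k}$ when $m<n$ and $k\ge1$.
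- The square $Q_{n,0}$ is separated in $\epsilon$ from all $Q_{m,k}$ with $m>n$, since $\epsilon_n-\epsilon_{n+1}\ge500z_n$.

Fix $\varphi\in C_c^\infty((-1,1)^2)$ with

$$\varphi(0)=0,\qquad\nabla\varphi(0)=(1,0),\qquad|\partial_1\varphi|\le1,\qquad|\partial_2\varphi|\le1/100.$$

One may take $M^{-1}\varphi_1(Ms)\varphi_2(t)$ with suitable bump functions and large $M$. Set

$$b_{n,0}=2\Lambda z_n,\qquad b_{n,k}=\Lambda\Big(z_n+\frac{3z_n^2}{2^{-k}\epsilon_n}\Big)\quad(1\le k<k_n),$$

and define

$$\Phi(\epsilon,z)=\Phi_0(\epsilon,z)+\sum_{n,k}b_{n,k}\frac{z_n}4\,\varphi\Big(\frac4{z_n}\big((\epsilon,z)-P_{n,k}\big)\Big).$$

We have $0<b_{n,k}\le\frac52\Lambda z_n$. The series therefore converges in $C^1$, and its partial sums have uniformly bounded second derivatives. So $\nabla\Phi$ is Lipschitz.

By (21), $b_{n,k}\le2\Lambda\epsilon$ on $Q_{n,k}$. For $0\le\epsilon\le3/4$ and $|z|\le1/500$, it follows that

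$$|\Phi_\epsilon|\le3\Lambda\epsilon,\qquad0.98\Lambda\epsilon\le\Phi_z\le1.02\Lambda\epsilon+13\Lambda|z|<1.$$

In particular, in this region,

$$0\le\Phi_z\le1,\qquad\Phi_z-\frac{|\Phi_\epsilon|}{100}\ge\frac76\epsilon. \tag{22}$$

*Step 3. The operator.* Choose smooth functions $\chi$ and $\vartheta$ such that:

- $0\le\chi\le1$, $|\chi'|\le10$, $\chi=1$ on $(-\infty,3/5]$, and $\chi=0$ on $[3/4,\infty)$;
- $0\le\vartheta'\le1$, $|\vartheta|\le1/500$, and $\vartheta(z)=z$ for $|z|\le1/1000$.

Put

$$H(\epsilon,z)=\chi(\epsilon)\big[\vartheta(z)-\Phi(\epsilon,\vartheta(z))\big],\qquad T(\xi u+zv)=\frac{1+\xi^2}2u+H(1-\xi,z)v.$$

Where $\chi'\ne0$, we have $\epsilon\ge3/5$ and $\Phi(\epsilon,0)=0$. By (22), the bracket is then at most $1/500$ in absolute value. Hence, for $0\le\epsilon\le3/4$,

$$H_z\ge0,\qquad H_z+\frac{|H_\epsilon|}{100}\le1-\frac76\epsilon+\frac{|\chi'|}{50000}\le1-\epsilon=\xi. \tag{23}$$

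At $x=\xi u+zv$, the derivative is

$$T'(x)w=H_z\,w+\ell(w)\big[(\xi-H_z)u-H_\epsilon v\big].$$

If $1/4\le\xi\le1$, then (23) and the choice of $v$ show that the vector in brackets has norm $\xi-H_z$. Thus $\|T'(x)\|\le\xi\le\|x\|$. If $\xi<1/4$, then $H=0$ and $\|T'(x)\|=|\xi|\le\|x\|$. Also $T(0)=u/2$, and $T'$ is Lipschitz on $D$. So $F=I-T$ belongs to $\mathcal F_X(1/2,\kappa)$ for some $\kappa$.

*Step 4. The orbits.* Since $H(\epsilon_n,0)=0$ for all $n\ge0$, we have $x_n=r_nu$. For $n\ge1$, this is the point $P_{n,0}$. Formula (20) applies at all the points below.

At $P_{n,0}$ we have $\Phi=0$, $\Phi_\epsilon=2\Lambda z_n$ and $\Phi_z=\Lambda\epsilon_n$. The next iterate is $(\epsilon_n/2,z_n)$.

At $P_{n,k}=(\epsilon,z_n)$ with $1\le k<k_n$, we have

$$\Phi=\Lambda\big(\epsilon z_n+\tfrac32z_n^2\big)=\epsilon\Phi_\epsilon/2.$$

The height therefore remains $z_n$, and after $k_n$ steps the orbit is at $(z_n,z_n)$.

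By (21), a point $(\epsilon,\pm z_n)$ with $0\le\epsilon\le z_n$ lies in none of the squares. At such a point,

$$\Phi=\pm\Lambda\big(2z_n^2+\tfrac12\epsilon^2\big),\qquad\Phi_\epsilon=\pm\Lambda\epsilon,\qquad\Phi_z=\Lambda z_n.$$

For $\epsilon>0$, its successor is $(\epsilon/2,\mp z_n)$.

Every iterate has norm $1-\epsilon<1$. The cluster points are $u\pm z_nv$, where $F=\pm2\Lambda z_n^2v\ne0$. Finally, the Newton successor of $x_0$ is $x_1$, because $F'(0)=I$. This covers $n=0$ as well. □

**Remark 2.6.** (a) For fixed $h$, the upper bound in Theorem 2.4(c) already follows from (6). The matching lower bound shows that the leading term of (6) cannot be improved for $5/18<h<1/2$. Parts (a) and (b) of that theorem show that it is too large for $h\le5/18$. The contraction factor $2r/(1-r)$ behind part (a) is familiar from convergence theorems under center conditions; see the discussion in [4].

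(b) By (12), $\overline N_X(h,\kappa)$ is comparable to $\log\kappa/\sqrt{1-2h}$, with absolute constants, for $2/5\le h<1/2$ and $\kappa\ge800$. The factor $1/(1-2h)$ inside the logarithm in (6) is therefore unnecessary.

(c) The space $\mathbb R^d$ ($d\ge2$) with the maximum or the sum norm contains $\ell_\infty^2$ isometrically, as do $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$. In these spaces the waiting time at $h=5/18$ is $\frac12\log_3\kappa+O(1)$, and at $h=1/2$ the switch can fail at every index.

(d) We have not determined the waiting time at $h=5/18$ for norms outside the two classes in Theorem 2.4(b). Nor do we know whether the projection hypothesis in Theorem 2.5(b) can be dropped in dimension three or more. Of the Newton-like methods in [2], we have treated only the choice $A(x)=F'(x)$.

We conclude by applying the test of Theorem 2.2 to the example in [2].

**Example 2.7.** Let $X=Y=\mathbb R$, $F(x)=x^3-0.45$ and $x_0=1$. Conditions (4) hold on $[0.45,1.55]$, which contains $\bar U(1,1/M_0)$, with

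$$\eta=\frac{0.55}3,\qquad M_0=2.55,\qquad K=3.1.$$

Thus $h=0.4675$ and $\kappa=62/51$. From (11),

$$\kappa\theta_0=1.136\ldots>1,\qquad\kappa\theta_1=0.937\ldots<1.$$

The Kantorovich test fails at $x_0$. Since $\theta_n$ decreases, Theorem 2.2(a) shows that every $n\ge1$ is good. The a priori index computed in [2] is $10$, and the success of $y_0=x_1$ is obtained there by evaluating $F$ and $F'$ at $x_1$. Here it follows from $\eta$, $M_0$ and $K$ alone, and holds for every operator with these constants.
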